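# The price of spectral calibration in high-dimensional error-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noisy covariates, the unbiased surrogate of the covariance matrix is usually indefinite. Tao, Pan and Bi proposed to repair it with one eigendecomposition and to make up for the loss of accuracy with a zero-norm penalty. We determine how accurate this strategy can be for Gaussian data with $p/n\to\gamma$. Under a condition on the richness of the covariance spectrum, every bounded, rotation-equivariant, positive semidefinite repair of the matrix alone is inconsistent as soon as the limiting spectrum of the surrogate has a negative part. Calibrating the linear term as well restores consistency, but beyond a second explicit threshold it forces a trade-off between bias and noise. The best squared error for $s$-sparse coefficients is then $(s/n)^{\omega+o(1)}$, where $\omega<1$ is an explicit harmonic measure. The trade-off holds at each admissible parameter value, even for nonlinear calibrations that use the response and are tuned with knowledge of the truth. We also construct a calibration that attains the exponent.

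## 1. Introduction

Sparse regression is often applied to covariates that are measured with error. We study the additive model

$$y=X\beta^*+\varepsilon,\qquad Z=X+A, \tag{1.1}$$

in which only $y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times p}$ are observed. The rows of $X$ are $N(0,\Sigma_x)$, the entries of $A$ are $N(0,\tau^2)$, and those of $\varepsilon$ are $N(0,\sigma^2)$, all independent. The constants $\sigma,\tau>0$ are fixed, $\tau$ is known, and $\|\beta^*\|\le1$.

Write $S=Z^TZ/n$. Loh and Wainwright (2012) used the unbiased surrogates $\widehat\Sigma=S-\tau^2I$ and $\widehat\xi=Z^Ty/n$ in a Lasso program. They obtained squared error $O(s\ln p/n)$ for $s$-sparse $\beta^*$, which is essentially optimal (Belloni, Rosenbaum and Tsybakov, 2017). Their program is nonconvex because $\widehat\Sigma$ is indefinite. Datta and Zou (2017) restored convexity by a maximum-norm projection onto the positive semidefinite (PSD) cone, which requires a large semidefinite program.

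Tao, Pan and Bi (2018) instead clipped the eigenvalues of $\widehat\Sigma$ at some $\widehat\epsilon>0$ and combined the resulting matrix $\widetilde\Sigma$ with a zero-norm penalty. The guarantees for their estimator, CaZnRLS, are governed by the residual $\widehat\xi-\widetilde\Sigma\beta^*$. Their bound on its maximum norm is $2(\tau^2+\widehat\epsilon)\|\beta^*\|_1$, which does not tend to zero. This leaves their underlying question open: can a spectral calibration, followed by a good penalty, be as accurate as the unbiased surrogate?

We answer this question for $p$ proportional to $n$, under the assumptions of Section 2.

1. If the limiting spectrum of $\widehat\Sigma$ has a negative part, no spectral calibration of the matrix alone is consistent. This includes CaZnRLS.
2. If $\widehat\xi$ may be calibrated too, the squared error $(s/n)^{1-o(1)}$ is attainable exactly when
$$\lim n^{-1}\operatorname{tr}\big[(I+\tau^2\Sigma_x^{-1})^2\big]\le1 .$$
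3. Beyond this threshold the best squared error is $(s/n)^{\omega+o(1)}$, with $0<\omega<1$.

The closest earlier result is due to Lu (2026). For clean data without sparsity, he showed through the two-constants theorem that a harmonic measure determines the minimax exponent for a linear functional. Our upper bound uses that kind of analytic continuation, together with the duality of Donoho (1994). Kong and Valiant (2018) used a related polynomial approximation.

Our lower bounds concern a different obstruction. The sparse problem is statistically easy, and the loss comes from imposing positivity and equivariance together. Moreover, the bias–noise inequality holds at a single parameter value, so it does not follow from a minimax bound.

Ledoit and Péché (2011) computed the limiting action of fixed functions of $S$, and Dang, Patil and Rinaldo (2027) studied deterministic spectral filters for prediction from noisy covariates. Here arbitrary measurable equivariant maps must be handled. We do so by integrating by parts along rotations and summing over self-avoiding words, similar to the self-avoiding walks of Hopkins and Steurer (2017). General bias–variance lower bounds by other methods appear in Derumigny and Schmidt-Hieber (2023).

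Section 2 defines the calibrations and the exponent, and Section 3 constructs an optimal calibration. Section 4 states the results. Section 5 treats a standard benchmark design. The proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The support of $\beta^*$ is $S^*$, and $\Sigma_z=\Sigma_x+\tau^2I$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, $s$, the trade-off parameter $\delta$, or the calibration.

## 2. Spectral calibrations and the zero-norm regularized LS estimator

Fix $M\ge1$. A **spectral calibration** is a measurable map $(Z,y)\mapsto(\widetilde\Sigma,\widetilde\xi)$ that satisfies

$$0\preceq\widetilde\Sigma\preceq MI,\qquad \operatorname{tr}\widetilde\Sigma\ge p/M, \tag{2.1}$$

and is equivariant: for every orthogonal $O$, it sends $(ZO^T,y)$ to $(O\widetilde\Sigma O^T,O\widetilde\xi)$. It is **matrix-only** if $\widetilde\xi=\widehat\xi$ and $\widetilde\Sigma$ depends only on $Z$. For large $M$, eigenvalue clipping is a matrix-only calibration after modification on an event of exponentially small probability.

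The associated zero-norm regularized LS estimator is

$$\widetilde\beta\in\arg\min_\beta\Big\{\tfrac12\beta^T\widetilde\Sigma\beta-\widetilde\xi^T\beta+\lambda\|\beta\|_0\Big\}. \tag{2.2}$$

Its loss is taken to be infinite if no minimizer exists. The residual, its bias and its noise level are

$$\widetilde\varepsilon=\widetilde\xi-\widetilde\Sigma\beta^*,\qquad \mathrm B=\|\mathbb E\widetilde\varepsilon\|,\qquad \mathrm N=(\mathbb E\|\widetilde\varepsilon\|^2)^{1/2}.$$

The pair $(\widehat\Sigma,\widehat\xi)$, which need not be PSD, is equivariant and has $\mathrm B=0$ and $\mathrm N=O(1)$.

**Assumption 1.** We have $p/n\to\gamma\in(0,\infty)$. The eigenvalues $t_1,\dots,t_p$ of $\Sigma_z$ lie in $[a,b]$, where $\tau^2<a<b$. Their empirical law converges to a law $H$ with a density bounded away from zero on $[a,b]$.

**Assumption 2.** We have $\|\beta^*\|=1$. For each $\kappa>0$ there is $C_\kappa$ such that, for large $n$, every polynomial $q$ of degree $k\le\ln^2n$ satisfies
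$$\max_{[a,b]}|q|\le C_\kappa e^{\kappa k}\|q(\Sigma_z)\beta^*\|.$$

Assumption 2 says that $\beta^*$ has components throughout the spectrum. By Markov's inequality for polynomials, it holds if the spectral measure of $\Sigma_z$ at $\beta^*$ gives mass at least $c\ell^C$ to each subinterval of $[a,b]$ of length $\ell\ge\ln^{-5}n$. In particular, some unit vector satisfies it whenever the spectrum leaves no gap longer than $\ln^{-6}n$ in $[a,b]$. Some richness of the spectrum is necessary, since $(I,\widehat\xi)$ is unbiased when $\Sigma_x=I$.

For complex $\zeta$, define

$$\Psi(\zeta)=\gamma\int\frac{t^2\,dH(t)}{|t-\zeta|^2},\qquad z(\zeta)=\zeta-\gamma\int\frac{t\zeta\,dH(t)}{t-\zeta},$$

the second for $\zeta\notin[a,b]$. The set $\Omega=\{\Psi>1\}$ is a bounded domain containing $[a,b]$. Our exponent is

$$\omega=\mathbb P\{\text{planar Brownian motion started at }\tau^2\text{ leaves }\Omega\text{ before it hits }[a,b]\}. \tag{2.3}$$

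Thus $\omega=1$ if $\Psi(\tau^2)\le1$, and $0<\omega<1$ otherwise. Note that $\Psi(\tau^2)$ is the limit displayed in Section 1.

Put $x_-=\max_{0\le\zeta<a}z(\zeta)$. This is the left endpoint of the limiting spectral law of $S$ (Silverstein and Choi, 1995). It is zero if $\gamma\ge1$. If $\gamma<1$, then $\lambda_{\min}(S)\to x_-$ in probability (Bai and Silverstein, 1998). So the limiting spectrum of $\widehat\Sigma$ has a negative part exactly when $x_-<\tau^2$.

## 3. Computing an optimal calibration

Ridge regression with a complex penalty estimates a population ridge solution with a shifted penalty. The following algorithm extrapolates these solutions to $\beta^*$.

**Algorithm 1.** Choose $\eta>0$ and $\delta\in[n^{-1/2},1]$.

1. Diagonalize $S$. Let the nodes $z_l$ be the points of $n^{-1/2}(\mathbb Z+i\mathbb Z)$ with $|z_l|\le1/\eta$ and $\operatorname{Im}z_l\ge\eta$. Set $\widehat\zeta_l=-n/\operatorname{tr}[(ZZ^T/n-z_lI)^{-1}]$.
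2. Find the minimum-norm solution $(c_l)$ of the convex problem
$$V=\min_{c_l\in\mathbb C}\Big\{\max_{t\in[a,b]}\Big|\frac1{t-\tau^2}-\operatorname{Re}\sum_l\frac{c_l}{t-\widehat\zeta_l}\Big|+\delta\sum_l|c_l|\Big\}. \tag{3.1}$$
3. Return $\widetilde\Sigma=I$ and $\widetilde\xi=\operatorname{Re}\sum_lc_l(S-z_lI)^{-1}\widehat\xi$.

**Remark 1.** **(a)** Problem (3.1) has $O(n)$ variables and uses the data only through the eigenvalues of $S$. It requires $a$ and $b$, but not $H$.

**(b)** For this calibration, (2.2) is solved exactly by hard thresholding $\widetilde\xi$ at $\sqrt{2\lambda}$.

## 4. Theoretical guarantees and limits

### 4.1. Bias and noise of the residual

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\Sigma_x^k\beta^*:0\le k\le\ln^2n\}$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\Psi(\tau^2)>1$. For each $\epsilon>0$ there is $c>0$ such that, for all large $n$, every spectral calibration satisfies*

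$$\mathrm B+\delta\mathrm N\ \ge\ \|\Pi\,\mathbb E\widetilde\varepsilon\|+\delta\mathrm N\ \ge\ c\,\delta^{\omega+\epsilon}\qquad\text{for all }\delta\in[n^{-1/2},1].$$

In particular, a calibration with the noise level $O(1)$ of the unbiased surrogate has bias bounded away from zero. The next result shows that the exponent is exact.

**Theorem 2.** *Suppose that Assumption 1 holds. For each $\epsilon\in(0,\omega)$ there are $\eta,C>0$ such that, for all large $n$, Algorithm 1 satisfies*

$$\mathrm B+\delta\mathrm N\le C\delta^{\omega-\epsilon}$$

*for all $\delta\in[n^{-1/2},1]$ and $\|\beta^*\|\le1$.*

Matrix-only calibrations fail at an earlier threshold.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $x_-<\tau^2$. Then there is $c>0$ such that, for all large $n$, every matrix-only calibration has $\mathrm B\ge c$.*

### 4.2. Error of the estimator

Let $\mathcal R(s)$ be the supremum of $\mathbb E\|\widetilde\beta-\beta^*\|^2$ over all $s$-sparse $\beta^*$ with $\|\beta^*\|\le1$ and all covariance matrices with the same eigenvalues as $\Sigma_x$. The calibration and the nonrandom parameter $\lambda\ge0$ may depend on $s$ and on these eigenvalues.

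**Theorem 4.** *Suppose that Assumption 1 holds and that some sequence of unit vectors satisfies Assumption 2. Fix $\epsilon\in(0,\omega)$. The following hold for all large $n$ and $3\le s\le\min(n,p)$.*

*(a) If $\Psi(\tau^2)>1$, then $\mathcal R(s)\ge c(s/n)^{\omega+\epsilon}$ for every spectral calibration and every $\lambda$.*

*(b) Algorithm 1 with suitable $\eta$, $\delta=\sqrt{s/n}$ and $\lambda=(s/n)^{\omega-\epsilon}/(2s)$ gives $\mathcal R(s)\le C(s/n)^{\omega-\epsilon}$.*

*(c) If $x_-<\tau^2$, then $\mathcal R(s)\ge c$ for every matrix-only calibration and every $\lambda$.*

*Parts (a) and (c) also hold for the oracle estimator, which minimizes the calibrated loss over vectors supported on $S^*$. Part (a) also holds for the calibrated Lasso.*

**Remark 2.** **(a)** Under the conditions of the sign consistency theorem of Tao, Pan and Bi, their multi-stage algorithm stops at the oracle estimator. Thus even perfect variable selection does not remove the loss. This does not contradict their bounds, whose tuning parameter stays away from zero.

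**(b)** Any map satisfying (2.1) can be averaged over the orthogonal group to give a spectral calibration. By convexity, it therefore obeys $\mathrm B+\delta\mathrm N\ge c\delta^{\omega+\epsilon}$ at some rotation $(O\Sigma_xO^T,O\beta^*)$. To do better on sparse vectors, such a calibration must use the basis in which they are sparse.

**(c)** The results determine exponents, not logarithmic factors. They do not cover multiplicative errors or missing data.

## 5. The autoregressive benchmark

Datta and Zou, and then Tao, Pan and Bi, used the following design with $p/n=2.5$.

**Example 1.** Let $(\Sigma_x)_{ij}=2^{-|i-j|}$ and $\tau=1$. Let $\beta^*$ be the unit vector proportional to $(3,1.5,0,0,2,0,\dots,0)$.

**Corollary 1.** *In Example 1, Assumptions 1 and 2 hold and $\Psi(\tau^2)=8\gamma$. For $\gamma>1/8$,*

$$\inf\mathbb E\|\widetilde\varepsilon\|_\infty^2=n^{-\omega+o(1)},$$

*where the infimum is over all spectral calibrations. For $\gamma=2.5$ we have $\omega<1/2$.*

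At this one design and this one sparse vector, with $\gamma=2.5$, the root mean square of $\|\widetilde\varepsilon\|_\infty$ therefore decays more slowly than $n^{-1/4}$ for every spectral calibration. The unbiased surrogate achieves $\sqrt{\ln n/n}$.

## Appendix A

This appendix proves the lower bounds. Put

$$\xi=\Sigma_x\beta^*,\qquad\alpha=\Sigma_z^{-1}\xi,\qquad e=\sigma_0^{-2}(y-Z\alpha),$$

where $\sigma_0^2\in[\sigma^2,\sigma^2+\tau^2]$ is the variance of each entry of $y-Z\alpha$. Then $e\sim N(0,\sigma_0^{-2}I)$ is independent of $Z$. In A.1 and A.2 we use equivariance to take $\Sigma_z=\operatorname{Diag}(t_1,\dots,t_p)$, so that the columns $Z_k$ are independent.

Let $\Omega_\eta=\{\Psi>1+\eta\}$, and let $\omega_\eta$ be (2.3) with $\Omega_\eta$ in place of $\Omega$. These domains contain $[a,b]$ and exhaust $\Omega$, so $\omega_\eta\downarrow\omega$ as $\eta\downarrow0$.

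We may assume $\gamma\ne1$. Indeed, if $\gamma=1$, append $\lceil\eta n\rceil$ observations that the calibration ignores. This replaces $\omega$ by $\omega_\eta$ and $x_-$ by a number at most $a\eta$, and $\eta$ may be arbitrarily small.

Let $\mathcal E$ be the event that $S$ has rank $\min(n,p)$ and its nonzero eigenvalues lie in $[c,C]$. Standard Gaussian singular value bounds give $\mathbb P(\mathcal E^c)\le e^{-cn}$. In A.1 and A.2 we multiply every equivariant matrix and vector by the indicator of $\mathcal E$. This changes $\mathbb E\widetilde\varepsilon$ by at most $\mathrm Ne^{-cn}$.

### A.1. The proof of Theorem 1

We need four lemmas. They use only Assumption 1 and $\|\beta^*\|\le1$.

**Representation.** Let $(T,\widetilde\xi)$ be an equivariant pair with $T$ symmetric, $\|T\|\le C$ and $\mathcal N:=1+(\mathbb E\|\widetilde\xi\|^2)^{1/2}<\infty$. Orthogonal maps acting only on $\ker Z$ fix the data. Hence $\widetilde\xi\perp\ker Z$, and $T$ acts on $\ker Z$ as a scalar $f_0$. Set $f_0=0$ if the kernel is trivial. With $S^+$ the pseudoinverse, put

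$$w=ZS^+\widetilde\xi,\qquad\Gamma=ZS^+(T-f_0I)S^+Z^T/n.$$

Then $f_0,w,\Gamma$ are invariant under $Z\mapsto ZO^T$, and $T=f_0I+Z^T\Gamma Z/n$. For a fixed unit vector $u$,

$$\widetilde\xi-Tu=Z^Tr/n-f_0u,\qquad r:=w-\Gamma Zu. \tag{A.1}$$

We have $\mathbb E\|r\|^2\le Cn\mathcal N^2$ and $\|\Gamma\|_F^2\le Cn$.

For a random array $R$, write $|R|_2=(\mathbb E\|R\|_F^2)^{1/2}$. For an $n\times n$ matrix $R$ depending only on $Z$, define

$$\mathcal F(R)=n^{-1}\mathbb E\operatorname{tr}(\Gamma R),\qquad\mathcal G(R)=n^{-1}\mathbb E\,r^TRe .$$

By the Cauchy–Schwarz inequality,

$$|\mathcal F(R)|+\mathcal N^{-1}|\mathcal G(R)|\le Cn^{-1/2}|R|_2. \tag{A.2}$$

**Integration by parts.** Let $L_{kl}$ be the derivative along rotations of columns $k$ and $l$ at fixed $y$, so that $L_{kl}Z_k=Z_l$ and $L_{kl}Z_l=-Z_k$. Put $\Delta^u_{kl}=u_kZ_l-u_lZ_k$. Then

$$L_{kl}r=-\Gamma\Delta^u_{kl},\qquad L_{kl}e=-\sigma_0^{-2}\Delta^\alpha_{kl}.$$

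Let $\phi$ be a polynomial in $(Z,y)$ with square-integrable invariant coefficients. The derivative of $\phi$ times the density of $(Z,y)$ integrates to zero over each rotation orbit. Therefore

$$\mathbb E\Big[L_{kl}\phi+\phi\Big(\frac{t_k-t_l}{t_kt_l}Z_k^TZ_l+e^T\Delta^\alpha_{kl}\Big)\Big]=0. \tag{A.3}$$

No smoothness of the calibration is needed, because invariant functions are constant on orbits.

**Words.** Let $W_k=Z_kZ_k^T/t_k-I$. A *word* is a product $W_{\mathbf k}=W_{k_1}\cdots W_{k_m}$ with distinct indices. The empty word is $I$. Every word is even in every column of $Z$.

**Lemma 1.** *For large $n$ and $m+m'\le2\ln^2n$,*

$$\Big|\sum d_{\mathbf k\mathbf k'}W_{\mathbf k}\otimes W_{\mathbf k'}\Big|_2^2\le2n^{m+m'+2}\sum|d_{\mathbf k\mathbf k'}|^2,$$

*where $\mathbf k,\mathbf k'$ have lengths $m,m'$ and all their entries are distinct. In particular, $|\sum d_{\mathbf k}W_{\mathbf k}|_2^2\le2n^{m+1}\sum|d_{\mathbf k}|^2$.*

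*Proof.* Put $\ell=m+m'$. The $W_k$ are independent and centered, and

$$\mathbb E(W_k)_{gh}(W_k)_{g'h'}=\mathbf 1\{(g,h)=(g',h')\}+\mathbf 1\{(g,h)=(h',g')\}.$$

Two terms of the sum are thus orthogonal unless their index lists differ by a permutation $\pi$. In that case their inner product is a number $J_\pi\ge0$ depending only on $\pi$. By the Cauchy–Schwarz inequality, it suffices to show $\sum_\pi J_\pi\le2n^{\ell+2}$.

This sum counts pairs of walks in $\{1,\dots,n\}$ of lengths $m,m'$, together with a second traversal of their $\ell$ labelled edges. The second traversal uses each edge once, in either direction, and consists of two walks with the same lengths and endpoints.

At most $n^{\ell+2-i}(\ell+2)^{2i}$ pairs visit exactly $\ell+2-i$ distinct vertices. In the second traversal, a departure from a vertex visited only once is forced. Both traversals leave each vertex equally often, so there are at most $2i$ other departures, each with at most $2\ell$ choices. Hence

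$$\sum_\pi J_\pi\le n^{\ell+2}\sum_{i\ge0}\big(4(\ell+2)^4/n\big)^i\le2n^{\ell+2}.$$

The last assertion is the case $m'=0$. ∎

On formal linear combinations of words, let $*$ denote concatenation, with a product set to zero if it repeats an index. This operation is associative. A *linear form* $\sum c_kW_k$ has *size* $(n\sum|c_k|^2)^{1/2}$. For $k\neq l$, put

$$U_{kl}=(t_k-t_l)W_kW_l+t_kW_l-t_lW_k.$$

The next lemma says that $\mathcal F$ and $\mathcal G$ nearly vanish on products containing these expressions.

**Lemma 2.** *Let $R,R'$ be $*$-products of $m\le\ln^2n$ linear forms in total, and let $\varrho$ be the product of their sizes. If $U=\sum_{k\ne l}c_{kl}U_{kl}$ with $|c_{kl}|\le Cn^{-2}$, then*

$$|\mathcal F(R*U*R')|+\mathcal N^{-1}|\mathcal G(R*U*R')|\le C\varrho n^{-1/2}.$$

*Proof.* Expand $R$ and $R'$ into words $W_{\mathbf k}$ and $W_{\mathbf k'}$. Their joint coefficients satisfy $n^m\sum|d_{\mathbf k\mathbf k'}|^2\le\varrho^2$.

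We may restrict the sum to terms in which $k,l,\mathbf k,\mathbf k'$ are all distinct. The discarded terms come from the linear part of $U_{kl}$. They are words of length $m+1$ with coefficients $O(mn^{-2}|d_{\mathbf k\mathbf k'}|)$. By Lemma 1 their total norm is at most $C\varrho$, so (A.2) covers them.

Direct calculation gives

$$L_{kl}(Z_kZ_l^T)+\frac{t_k-t_l}{t_kt_l}(Z_k^TZ_l)Z_kZ_l^T=U_{kl}.$$

Set $\Phi=W_{\mathbf k}Z_kZ_l^TW_{\mathbf k'}$ and $W_0=ee^T-\sigma_0^{-2}I$. Applying (A.3) to $\operatorname{tr}(\Gamma\Phi)$ and to $r^T\Phi e$ yields

$$\begin{aligned}
\mathbb E\operatorname{tr}(\Gamma W_{\mathbf k}U_{kl}W_{\mathbf k'})&=-\mathbb E\big[\operatorname{tr}(\Gamma\Phi)\,e^T\Delta^\alpha_{kl}\big],\\
\mathbb E\,r^TW_{\mathbf k}U_{kl}W_{\mathbf k'}e&=\mathbb E\big[(\Delta^u_{kl})^T\Gamma\Phi e-r^T\Phi W_0\Delta^\alpha_{kl}\big].
\end{aligned}$$

Consider the terms on the right that carry $\alpha_k$ or $u_k$. With $Y=Z_lZ_l^TW_{\mathbf k'}$, they are multiples of

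$$\operatorname{tr}(\Gamma W_{\mathbf k}Z_ke^TY),\qquad(Ye)^T\Gamma W_{\mathbf k}Z_k,\qquad r^TW_{\mathbf k}Z_k\operatorname{tr}(YW_0).$$

After summing over $l,\mathbf k,\mathbf k'$, each is obtained from the tensor

$$\Theta_k=\sum c_{kl}d_{\mathbf k\mathbf k'}\,W_{\mathbf k}\otimes(Z_lZ_l^TW_{\mathbf k'})$$

by contracting with $Z_k$ and with $e$ or $W_0$, and then pairing the result with $\Gamma$ or $r$.

Since $Z_lZ_l^T=t_l(W_l+I)$, Lemma 1 gives $|\Theta_k|_2\le C\varrho$. The tensor is independent of $Z_k$ and $e$, so the contractions increase this norm by at most a constant factor. The contracted arrays are odd in column $k$ and even in every other column. They are therefore orthogonal for different $k$, and their sum with weights $\alpha_k$ or $u_k$ has norm at most $C\varrho$. Pairing with $\Gamma$ or $r$ and dividing by $n$ gives the required bound.

The terms carrying $\alpha_l$ or $u_l$ are treated in the same way, with the tensor $(W_{\mathbf k}Z_kZ_k^T)\otimes W_{\mathbf k'}$ contracted with $Z_l$. ∎

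We can now show that the mean of any equivariant residual is described by holomorphic functions.

**Lemma 3.** *Fix $\eta>0$. For large $n$ there are holomorphic functions $F,G$ on $\Omega_\eta$, with $|F|\le C$ and $|G|\le C\mathcal N$, such that*

$$\|\mathbb E(\widetilde\xi-Tu)-G(\Sigma_z)\xi+F(\Sigma_z)u\|\le C\mathcal Nn^{-1/2}.$$

*The function $F$ does not depend on $\widetilde\xi$ or $u$.*

*Proof.* By monotone convergence, compactness and Assumption 1, there are $\eta'>0$ and $\rho\in(0,1)$ such that, for large $n$,

$$\psi(\zeta):=\frac1n\sum_k\frac{t_k^2}{|\zeta-t_k|^2+\eta'}\ge\rho^{-2}\qquad\text{on }\overline{\Omega_\eta}.$$

Let $K$ be the least integer with $\rho^K\le1/n$. Define the following functions of $\zeta$:

$$\pi_k=\frac{t_k^2}{n\psi\,(|\zeta-t_k|^2+\eta')},\qquad x_k=\frac{\zeta-t_k}{t_k},$$

$$D=\sum_k\pi_kx_kW_k,\qquad P=I+\sum_k\pi_kW_k,\qquad Q=\sum_{m<K}D^{*m}*P.$$

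We have $\sum\pi_k=1$, $\pi_k\le C/n$ and $n\sum\pi_k^2|x_k|^2\le1/\psi\le\rho^2$. Thus $D$ has size at most $\rho$, and Lemma 1 gives $|Q|_2\le C\sqrt n$. By (A.2), the smooth functions

$$F_0(\zeta)=\mathbb Ef_0+\zeta\mathcal F(Q),\qquad G_0(\zeta)=\mathcal G(Q)$$

are bounded by $C$ and $C\mathcal N$ respectively.

*Step 1: $F_0$ and $G_0$ are nearly holomorphic.* Let a dot denote $\partial/\partial\bar\zeta$. Then $\dot x_k=0$ and $\sum\dot\pi_k=0$. Put

$$h_{kl}=\frac{\dot\pi_k\pi_l-\pi_k\dot\pi_l}{t_k-t_l},$$

with $h_{kl}=0$ if $t_k=t_l$. This array is symmetric. It is $O(n^{-2})$, because $n\pi_k$ and $n\dot\pi_k$ are uniformly bounded Lipschitz functions of $t_k$. Comparing coefficients gives

$$\dot D*D-D*\dot D=\sum_{k\ne l}h_{kl}x_kx_lU_{kl},\qquad
\dot P+\dot D*P-D*\dot P=\sum_{k\ne l}h_{kl}x_kU_{kl}. \tag{A.4}$$

In the first identity the linear terms cancel by symmetry. In the second, both sides have linear part $\sum_k\dot\pi_k(\zeta/t_k)W_k$.

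Expand $\dot Q$ by the product rule. Use the first identity to move $\dot D$ next to $P$, and then apply the second. Apart from terms containing the right sides of (A.4), the result is

$$\sum_{m<K}\big[(m+1)D^{*m}-mD^{*(m-1)}\big]*\dot P=KD^{*(K-1)}*\dot P,$$

whose norm is at most $C$. The $m$th summand of $\dot Q$ needs at most $(m+1)^2$ substitutions, and Lemma 2 applies to each with $\varrho\le C\rho^m$. Summing over $m$ gives

$$|\dot F_0|+\mathcal N^{-1}|\dot G_0|\le Cn^{-1/2}.$$

Subtract from $F_0$ the area integral $\pi^{-1}\int_{\Omega_\eta}\dot F_0(\zeta')(\zeta-\zeta')^{-1}d^2\zeta'$, and do the same for $G_0$. By the Cauchy–Pompeiu formula, the resulting functions $F,G$ are holomorphic in $\Omega_\eta$. They differ from $F_0,G_0$ by at most $Cn^{-1/2}$ and $C\mathcal Nn^{-1/2}$.

*Step 2: $F_0$ and $G_0$ describe the mean.* Let $j,k,\mathbf k$ be distinct. Apply (A.3) with $L_{jk}$ and $\phi=r^TW_{\mathbf k}Z_k$, and multiply by $t_j/t_k$. Since $\xi_j=t_j\alpha_j$, this gives

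$$\begin{aligned}
\mathbb E\,r^TW_{\mathbf k}Z_j={}&\frac{t_j-t_k}{t_k}\mathbb E\,r^TW_{\mathbf k}W_kZ_j\\
&+\xi_j\mathbb E\,r^TW_{\mathbf k}(W_k+I)e-t_ju_j\mathbb E\operatorname{tr}\big(\Gamma W_{\mathbf k}(W_k+I)\big)\\
&+\frac{t_j}{t_k}\mathbb E\big[u_kZ_j^T\Gamma W_{\mathbf k}Z_k-\alpha_k\,r^TW_{\mathbf k}Z_kZ_j^Te\big].
\end{aligned}$$

Evaluate the weights at $\zeta=t_j$. Multiply by $n^{-1}\pi_k\prod_{i\in\mathbf k}\pi_ix_i$, and sum over the admissible $k$ and over $\mathbf k$ of length $m<K$. The admissible weights $\pi_k$ sum to $1-O((m+1)/n)$, so the first line telescopes up to these defects and a term of length $K$. We obtain

$$\begin{aligned}
n^{-1}\mathbb E\,r^TZ_j={}&\xi_j\mathcal G(Q+R_j')-t_ju_j\mathcal F(Q+R'_j)+n^{-1}\mathbb E\,r^TR_jZ_j\\
&+n^{-1}\sum_{k\ne j}\mathbb E\big[u_k\operatorname{tr}(\Gamma R_{jk}Z_kZ_j^T)-\alpha_kr^TR_{jk}Z_kZ_j^Te\big].
\end{aligned}$$

The three remainders are combinations of words, and Lemma 1 bounds them as follows.

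- $R_j$ collects the defects and the term of length $K$. It does not involve column $j$, and $|R_j|_2\le C$.
- $R_j'$ collects the defects and the words of $Q$ containing $j$. Fixing one index gains a factor $n^{-1/2}$, so $|R'_j|_2\le C\sum_m(m+1)\rho^m\le C$.
- $R_{jk}$ involves neither column $j$ nor column $k$. It carries the factor $\pi_k$, so $|R_{jk}|_2\le Cn^{-1/2}$.

Let $v$ be a unit vector. By parity, the vectors $R_jZ_j$ are orthogonal. So are the matrices $R_{jk}Z_kZ_j^T$ for different unordered pairs $\{j,k\}$. Hence

$$\Big|\sum_jv_jR_jZ_j\Big|_2+\Big|\sum_{j\ne k}v_ju_kR_{jk}Z_kZ_j^T\Big|_2+\Big|\sum_{j\ne k}v_j\alpha_kR_{jk}Z_kZ_j^Te\Big|_2\le C.$$

Together with (A.2) and the Cauchy–Schwarz inequality, this shows that the vector of remainders has norm at most $C\mathcal Nn^{-1/2}$. Now (A.1) and Step 1 finish the proof. ∎

Say that a sequence of matrices $T$ has *profile* $F$ if the functions supplied by Lemma 3 converge to $F$ locally uniformly on $\Omega_\eta$. By Montel's theorem, profiles exist along subsequences. Taking $\widetilde\xi=0$ and $u$ a coordinate vector gives, uniformly in $j$,

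$$|\mathbb ET_{jj}-F(t_j)|\le C|\xi_j|+o(1). \tag{A.5}$$

Every $t\in[a,b]$ is a limit of eigenvalues $t_j$ with $\xi_j\to0$, by Assumption 1. Thus the limits of these diagonal entries determine the profile. Also $p^{-1}\mathbb E\operatorname{tr}T\to\int F\,dH$, and $F\ge0$ on $[a,b]$ if $T\succeq0$.

**Lemma 4.** *If $T$ has profile $F$, then $(TS+ST)/2$ has profile*

$$(\mathcal JF)(\zeta)=\zeta F(\zeta)+\gamma\zeta\int t\,\frac{F(\zeta)-F(t)}{\zeta-t}\,dH(t).$$

*Proof.* The right side is holomorphic, so it suffices to identify the profile on $[a,b]$. Choose $j=j(n)$ with $t_j\to\zeta\in[a,b]$ and $\xi_j\to0$. Consider $\sum_k\mathbb ET_{jk}S_{jk}$, and fix $h>0$.

The term $k=j$ tends to $\zeta F(\zeta)$. The other terms with $|t_k-t_j|<h$ contribute at most $C(\#\{k:|t_k-t_j|<h\}/n)^{1/2}$. This tends to zero as $n\to\infty$ and then $h\to0$, because $H$ has no atoms.

For the remaining terms, (A.3) with $\phi=T_{jk}$ gives

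$$\mathbb ET_{jk}S_{jk}=\frac{t_jt_k}{n(t_j-t_k)}\,\mathbb E\big[T_{jj}-T_{kk}-T_{jk}e^T\Delta^\alpha_{jk}\big].$$

Since the rows of $T$ have bounded norm, the last terms sum to at most

$$\frac C{nh}\mathbb E\big(|\alpha_j|\,\|Z^Te\|+|Z_j^Te|\big)\le\frac Ch\big(|\alpha_j|+n^{-1/2}\big)\to0.$$

Apply (A.5) to the other terms and let $h\to0$. ∎

**The proof of Theorem 1.** We may assume $\mathrm N<\infty$ and $\omega+\epsilon<1$. Choose $\eta$ with $\tau^2\in\Omega_\eta$ and $\omega_\eta\le\omega+\epsilon/2$. Apply Lemma 3 with $T=\widetilde\Sigma$ and $u=\beta^*$, and put

$$g(\zeta)=(\zeta-\tau^2)G(\zeta)-F(\zeta).$$

Since $\xi=(\Sigma_z-\tau^2I)\beta^*$, we have

$$\|\mathbb E\widetilde\varepsilon-g(\Sigma_z)\beta^*\|\le C\mathcal Nn^{-1/2},\qquad\sup_{\Omega_\eta}|g|\le C\mathcal N,\qquad g(\tau^2)=-F(\tau^2). \tag{A.6}$$

We claim that $|F(\tau^2)|\ge c$ for large $n$, uniformly over calibrations. This is the only place where positivity is used. If the claim fails, some sequence of calibrated matrices has a profile $F_1$ with $F_1(\tau^2)=0$.

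Put $z_0=z(\tau^2)$. Since $z'(\tau^2)=1-\Psi(\tau^2)<0$, we have $z_0<x_-$. So $S-z_0I\succeq cI$ with probability tending to one. On that event define

$$T_1=2\int_0^\infty e^{-h(S-z_0I)}\,\widetilde\Sigma\,e^{-h(S-z_0I)}\,dh,$$

and set $T_1=0$ otherwise. This matrix is bounded, equivariant and PSD. With probability tending to one,

$$\tfrac12(T_1S+ST_1)-z_0T_1=\widetilde\Sigma,$$

and taking traces gives $\operatorname{tr}T_1\ge cp$.

Pass to a subsequence along which $T_1$ has a profile $F_2$. Then $F_2\ge0$ on $[a,b]$ and $\int F_2\,dH\ge c$. Lemma 4 gives $F_1=\mathcal JF_2-z_0F_2$. At $\zeta=\tau^2$ the multiples of $F_2(\tau^2)$ cancel, by the definition of $z_0$. What remains is

$$F_1(\tau^2)=\gamma\tau^2\int\frac{tF_2(t)}{t-\tau^2}\,dH(t)>0.$$

This contradiction proves the claim.

Put $\Lambda=\|\Pi\mathbb E\widetilde\varepsilon\|+\delta\mathcal N$. By Bernstein's theorem on polynomial approximation of holomorphic functions, there is a polynomial $q$ of degree at most $C\ln(2/\delta)$ with $\max_{[a,b]}|g-q|\le\delta\mathcal N$. The vector $q(\Sigma_z)\beta^*$ lies in the range of $\Pi$, so (A.6) gives $\|q(\Sigma_z)\beta^*\|\le C\Lambda$. Assumption 2 with small $\kappa$ then gives

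$$\max_{[a,b]}|g|\le C\delta^{-\epsilon/2}\Lambda.$$

The two-constants theorem (Ransford, 1995) states that

$$|g(\tau^2)|\le\big(\max_{[a,b]}|g|\big)^{1-\omega_\eta}\big(\sup_{\Omega_\eta}|g|\big)^{\omega_\eta}.$$

Since $\mathcal N\le\Lambda/\delta$, we conclude that $\Lambda\ge c\delta^{\omega+\epsilon}$.

Finally, $\mathcal N\le\mathrm N+C$. For $\delta$ below a small constant, the extra term $C\delta$ is absorbed because $\omega+\epsilon<1$. Larger $\delta$ follow by monotonicity. ∎

### A.2. The proof of Theorem 3

Suppose that $\mathrm B\to0$ along a sequence of matrix-only calibrations. The law of $\widetilde\Sigma$ does not involve $\beta^*$, so we may compute profiles in the model with $\xi=0$. Pass to a subsequence along which $\widetilde\Sigma$ has a profile $F$.

Equivariance under sign changes of columns shows that $\mathbb E\widetilde\Sigma$ is diagonal. By (A.5), the function $g(\zeta)=F(\zeta)-\zeta+\tau^2$ satisfies $\|g(\Sigma_z)\beta^*\|\to0$.

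There are $\theta<1$ and polynomials $q_k$ of degree at most $k$ with $\max_{[a,b]}|g-q_k|\le C\theta^k$. Letting $n\to\infty$ in Assumption 2 gives $\max_{[a,b]}|q_k|\le CC_\kappa(e^\kappa\theta)^k$. Choosing $e^\kappa\theta<1$ shows that $g=0$.

Thus $T=\widetilde\Sigma-\widehat\Sigma$ has profile zero. Repeated use of Lemma 4 gives $p^{-1}\mathbb E\operatorname{tr}(TS^k)\to0$ for every $k$. By polynomial approximation, the same holds with $S^k$ replaced by $\phi(S)$, where $\phi(x)=\max(\tau^2-x,0)$. But $\widetilde\Sigma\succeq0$ implies

$$\operatorname{tr}\big(T\phi(S)\big)\ge\operatorname{tr}\big(\phi(S)^2\big)\quad\text{on }\mathcal E.$$

After division by $p$, the right side has a positive limit because $x_-<\tau^2$. This is a contradiction. ∎

### A.3. The proof of Theorem 4(a) and (c)

Let $\beta^*$ have $s$ entries equal to $s^{-1/2}$. Put $h=\widetilde\beta-\beta^*$ and $g=\widetilde\xi-\widetilde\Sigma\widetilde\beta$, so that $\widetilde\varepsilon=g+\widetilde\Sigma h$. Optimality in coordinate $j$ of (2.2) gives

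$$\widetilde\beta_j\ne0\ \Rightarrow\ g_j=0\text{ and }M\widetilde\beta_j^2\ge2\lambda,\qquad\quad\widetilde\beta_j=0\ \Rightarrow\ g_j^2\le2M\lambda.$$

If $\lambda\ge2M/s$, then $|h_j|\ge s^{-1/2}$ on $S^*$, and the loss is at least one. Otherwise $|g_j|\le2M|h_j|$ on $S^*$, so

$$\|\widetilde\varepsilon_{S^*}\|\le3M\|h\|. \tag{A.7}$$

The oracle estimator also satisfies (A.7), since $g_{S^*}=0$.

Now take $\beta^0$ satisfying Assumption 2. Let $\varepsilon^0$ be the residual at $(\Sigma_x,\beta^0)$, with bias $\mathrm B$ and noise $\mathrm N$. Choose a plane containing $\beta^0$ and, if $\mathrm N<\infty$, also $\mathbb E\varepsilon^0$. Fix an isometry from this plane into the vectors supported on $S^*$ that sends $\beta^0$ to $\beta^*$. Extend it to a uniformly random orthogonal matrix $O$.

At $(O\Sigma_xO^T,\beta^*)$ the residual has the law of $O\varepsilon^0$. Splitting $\varepsilon^0$ along the plane and its complement gives

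$$\mathbb E_O\mathbb E\|(O\varepsilon^0)_{S^*}\|^2\ge\max\Big(\mathrm B^2,\frac{s-2}{p-2}\mathrm N^2\Big).$$

By (A.7), $\mathcal R(s)\ge c(\mathrm B+\sqrt{s/n}\,\mathrm N)^2$. Theorems 1 and 3 give (a) and (c).

For the Lasso, put $\mu=\lambda\sqrt s$. Its optimality conditions give $|g_j-\lambda|\le2\mu|h_j|$ on $S^*$. Therefore (A.7) holds for the residual of the spectral calibration $(\widetilde\Sigma+\mu I,\widetilde\xi)/(1+\mu)$, and the same argument applies. ∎

## Appendix B

This appendix proves the upper bounds. Let $z_n$ and $\Psi_n$ be $z$ and $\Psi$ with $\gamma H$ replaced by $n^{-1}\sum_k\delta_{t_k}$. Then

$$\operatorname{Im}z_n(\zeta)=(1-\Psi_n(\zeta))\operatorname{Im}\zeta.$$

For $\operatorname{Im}z>0$, the equation $z_n(\zeta)=z$ has a unique solution $\zeta_n(z)$ in the upper half-plane, and this solution is holomorphic in $z$ (Silverstein, 1995). The equation shows that $\operatorname{Im}\zeta_n\ge\operatorname{Im}z$ and that $\zeta_n$ is locally bounded, uniformly in $n$.

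We use the following case of Theorem 1.1 of Hachem, Loubaton, Najim and Vallet (2013). For fixed $m\ge1$, uniformly over deterministic unit vectors $v,v'$ and over $z$ in a compact subset of the upper half-plane,

$$\mathbb E\Big|v^T\Big[(S-zI)^{-1}-\frac{\zeta_n(z)}z\big(\Sigma_z-\zeta_n(z)I\big)^{-1}\Big]v'\Big|^m\le Cn^{-m/2}. \tag{B.1}$$

**Lemma 5.** *For fixed $\eta$ and $m$, and any deterministic unit vector $v$, both*

$$E_0=\max_l|\widehat\zeta_l-\zeta_n(z_l)|\quad\text{and}\quad E_v=\max_l\big|v^T(S-z_lI)^{-1}\widehat\xi-v^T(\Sigma_z-\widehat\zeta_lI)^{-1}\xi\big|$$

*have $m$th moment at most $Cn^{-m/2}$.*

*Proof.* First fix $z$. Summing (B.1) over the diagonal shows that $n^{-1}\operatorname{tr}[(ZZ^T/n-zI)^{-1}]$ differs from $-1/\zeta_n(z)$ by $O(n^{-1/2})$ in every $L^m$. Its negative reciprocal has imaginary part at least $\operatorname{Im}z$ and modulus at most $C(1+\|S\|)^2$. This gives the first bound at $z$. Next,

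$$v^T(S-zI)^{-1}\widehat\xi=v^T\alpha+z\,v^T(S-zI)^{-1}\alpha+\sigma_0^2\,v^T(S-zI)^{-1}Z^Te/n.$$

Given $Z$, the last term is Gaussian with variance at most $C/n$. By (B.1), the first two terms equal $v^T(\Sigma_z-\zeta_n(z)I)^{-1}\xi+O(n^{-1/2})$ in $L^m$. With the first bound, this gives the second bound at $z$.

Both errors are holomorphic in $z$. The $m$th powers of their maxima over the nodes are therefore bounded by constant multiples of the integrals of their $m$th powers over a slightly larger compact set. Taking expectations finishes the proof. ∎

**The proof of Theorem 2.** For a real signed measure $\nu$ on $[a,b]$, put $m_\nu(\zeta)=\int(t-\zeta)^{-1}d\nu(t)$. The minimax theorem applied to (3.1) gives

$$V=\max\{m_\nu(\tau^2):\|\nu\|_{TV}\le1,\ |m_\nu(\widehat\zeta_l)|\le\delta\text{ for all }l\}\le C.$$

The function $\Psi$ decreases strictly along vertical rays directed away from the real axis. Planar Brownian motion immediately meets any ray from its starting point. So, on leaving $\Omega$, it immediately visits nonreal points with $\Psi<1$.

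We can therefore choose a compact set $\mathcal K\subset\{\Psi<1,\operatorname{Im}\zeta>0\}$ and a closed neighbourhood of $[a,b]$ with the following property. With probability at least $\omega-\epsilon$, the motion from $\tau^2$ hits $\mathcal K$ or its mirror image before it hits that neighbourhood.

For small $\eta$ and large $n$, every point of $z_n(\mathcal K)$ is within $n^{-1/2}$ of a node. Since $\zeta_n$ is locally Lipschitz uniformly in $n$, every point of $\mathcal K$ is within $E_0+Cn^{-1/2}$ of some $\widehat\zeta_l$. Hence every feasible $\nu$ satisfies $|m_\nu|\le C(\delta+E_0)$ on $\mathcal K$ and its mirror image. Outside the chosen neighbourhood, $|m_\nu|\le C$.

Subharmonicity of $\ln|m_\nu|$ now gives $V\le C(\delta+E_0)^{\omega-\epsilon}$. By Lemma 5,

$$(\mathbb EV^m)^{1/m}\le C\delta^{\omega-\epsilon}\quad\text{for each fixed }m. \tag{B.2}$$

Write $\widetilde\varepsilon=u+u'$, where $u=\operatorname{Re}\sum_lc_l(\Sigma_z-\widehat\zeta_lI)^{-1}\xi-\beta^*$. By (3.1), for every unit vector $v$,

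$$\|u\|\le bV,\qquad|v^Tu'|\le VE_v/\delta. \tag{B.3}$$

Lemma 5, (B.2) and Hölder's inequality give $|v^T\mathbb E\widetilde\varepsilon|\le C\delta^{\omega-\epsilon}$. Summing over coordinate vectors gives $\mathrm N\le C\delta^{\omega-\epsilon-1}$. ∎

**The proof of Theorem 4(b).** Use (B.2) with $\epsilon/2$ in place of $\epsilon$. The threshold is $\theta=\delta^{\omega-\epsilon}/\sqrt s$, and (B.3) gives $\mathbb E|u'_j|^m\le C(\theta\delta^{\epsilon/2})^m$. These bounds are uniform over rotations of $\Sigma_x$.

Let $u''_j=u'_j\mathbf 1\{|u'_j|>\theta/2\}$. For $m\ge4/\epsilon$,

$$\mathbb E\|u''\|^2\le Cp\,\theta^2\delta^{m\epsilon/2}\le Cs\theta^2.$$

On $S^*$, the thresholding error in coordinate $j$ is at most $|\widetilde\varepsilon_j|+\theta$. Off $S^*$, it is at most $2|u_j|+|u_j''|$. Hence

$$\|\widetilde\beta-\beta^*\|\le2\|u\|+\|u''\|+2\theta\sqrt s,$$

and the risk is at most $Cs\theta^2=C(s/n)^{\omega-\epsilon}$. ∎

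## Appendix C

**The proof of Corollary 1.** By Szegő's theorem, $H$ is the law of $1+3/(5-4\cos\theta)$ for uniform $\theta$. So Assumption 1 holds with $[a,b]=[4/3,4]$, and

$$\Psi(1)=\gamma\,\mathbb E(8-4\cos\theta)^2/9=8\gamma.$$

Let $\Sigma_\infty$ be the semi-infinite version of $\Sigma_x$. Its inverse is $(5I-2J)/3$, where $J$ is tridiagonal with unit off-diagonal entries and diagonal $(1/2,0,0,\dots)$. The spectral density of $J$ at the first coordinate vector is

$$\frac{\sqrt{4-x^2}}{2\pi(5/4-x/2)},\qquad|x|\le2.$$

The vector $\beta^*$ is a nonzero polynomial in $J$ applied to that coordinate vector. Its spectral measure therefore gives mass at least $c\ell^C$ to every subinterval of length $\ell$. By Markov's inequality, the bound in Assumption 2 holds for $\Sigma_\infty+I$.

For small fixed $c$, both $\Sigma_x$ and $\Sigma_\infty$ are bounded in the norm $\sum_je^{cj}|v_j|$, uniformly in $p$. A polynomial of degree $k$ that is bounded by one on $[a,b]$ has coefficients at most $C^k$. Replacing $\Sigma_\infty+I$ by $\Sigma_z$ therefore changes its action on $\beta^*$ by at most $C^{k+1}e^{-cp}$. This proves Assumption 2.

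The same weighted bound shows that unit vectors in the range of $\Pi$ have $\ell_1$ mass $o(1)$ beyond coordinate $\ln^3n$. Thus

$$\|\Pi\mathbb E\widetilde\varepsilon\|+n^{-1/2}\mathrm N\le C(\ln n)^{3/2}\big(\mathbb E\|\widetilde\varepsilon\|_\infty^2\big)^{1/2}.$$

Theorem 1 with $\delta=n^{-1/2}$ gives the lower bound. The upper bound follows from (B.2), (B.3) and Lemma 5 with large $m$.

Finally, let $\gamma=5/2$. We have $\int t^2dH=14/3$ and $\int t^3dH=38/3$. The probability law proportional to $t^2dH$ therefore has mean $19/7$, and its variance is at most $16/9$ because it lives on $[4/3,4]$. For $|\zeta-8/3|\le3$, Jensen's inequality gives

$$\Psi(\zeta)\ge\frac{35/3}{(3+1/21)^2+16/9}>1.$$

Hence $\Omega$ contains this disc. The Green function of $\mathbb C\setminus[4/3,4]$ with pole at infinity equals $\ln2$ at $\zeta=1$. Outside the disc it is at least $\operatorname{arccosh}(9/4)>\ln4$. Optional stopping gives $\ln2>\omega\ln4$, so $\omega<1/2$. ∎
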